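# Minimax Rates for Poisson Regression with Correlated Selection Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the outcome equation can be estimated in a Poisson regression with $m$ jointly normal selection equations. The model is identified without an exclusion restriction when the matrix of selection slopes has full row rank. Let $s$ be a lower bound on the smallest singular value of this matrix. For bounded regressors and any parameter set that contains a neighbourhood of a weak, exchangeable selection system, we prove that every estimator of the intercept has worst-case error at least of order

$$
\min\left\{\frac{1}{s^2\sqrt n},\ \frac{1}{(s\sqrt n)^{1/2}},\ n^{-1/(2D_m)}\right\},\qquad D_m=\left\lceil \frac{m^2}{2}\right\rceil+m+1 .
$$

Under the rank condition alone, the rate is therefore no faster than $n^{-1/(m^2+2m+2)}$. This holds even if the selection equations are known.

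A minimum distance estimator attains the bound, for every $m$ and all small $s$, on a restricted class. In this class the selection errors are weakly correlated, the selection intercepts are near a generic common value, and an arbitrarily small fraction of directions of the outcome–selection covariance vector is excluded. The quadratic exponent is caused by correlation between the selection errors: if they are independent, $D_m$ becomes $2m+1$. Weak exclusion restrictions do not remove it. For the slopes we obtain a lower bound whose exponent is also quadratic in $m$.

## 1 Introduction

Counts such as patents, trips or medical visits are often recorded only for units that pass several stages of selection. Each stage can be described by its own probit equation, and the errors of these equations are usually allowed to be correlated. It is then natural to ask what each additional equation costs in statistical accuracy.

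The correction for a single selection equation is due to Heckman (1979) for continuous outcomes and to Greene (1994) and Terza (1998) for counts. Morozov (2026) extended the Poisson model to any number of equations. He proved identification without an exclusion restriction under a rank condition on the selection slopes, and proposed consistent two-step estimators based on nonlinear least squares and Poisson pseudo-maximum likelihood (PPML). Dolgikh and Potanin (2026) proved identification and asymptotic normality for sequential probit models with many equations. These results concern a fixed parameter value.

With one equation, it is known that accuracy is not uniform in the parameter. The information matrix can be singular when the errors are uncorrelated (Lee and Chesher, 1986), which leads to $n^{-1/6}$ rates (Rotnitzky et al., 2000; Hallin and Ley, 2014). The closest earlier result is that of Song (2026), who showed that the minimax rate for the slopes in the one-equation Heckman model is $n^{-1/3}$. Our compensating paths, and our passage from transforms to Hellinger distance, are multivariate versions of the devices used there.

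A second related literature concerns label symmetry. Wang et al. (2023) observed that a normal law under multiple selection is unchanged when the latent equations are permuted. In finite mixtures, near-symmetry allows many moments to be matched, and this gives exponents that are linear in the number of components (Heinrich and Kahn, 2018; Wu and Yang, 2020; Hundrieser et al., 2025). We borrow moment matching from this literature.

However, these studies do not give a rate for two or more selection equations. The present paper shows that the exponent is quadratic in their number, and determines it exactly on the class described in Section 3. The reason is that almost every correlation between two selection errors can hide one more cumulant of the outcome error. This happens although the correlations themselves can be estimated at the root-$n$ rate.

## 2 Count data model with correlated selection equations

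### 2.1 Model

Let $x\in\mathbb R^k$ be the vector of regressors. The selection indicators are

$$
z_j=\mathbb I\{c_j+a_j'x+u_j\ge 0\},\quad j=1,\dots,m,\qquad Z=z_1\cdots z_m .
$$

Let $A$ be the $m\times k$ matrix with rows $a_j'$. Given $(x,\varepsilon,u)$, the count $y$ is Poisson with mean $e^{v}$, where

$$
v=\beta_0+\beta'x+\varepsilon .
$$

Thus $\beta_0$ is the structural intercept. We observe $n$ independent copies of $(x,z,Zy)$ and make two assumptions.

- **B1.** The vector $(\varepsilon,u)$ is independent of $x$ and is centred normal with a positive definite covariance matrix. We write $\operatorname{Var}(\varepsilon)=\sigma^2$ and $\operatorname{Cov}(u,\varepsilon)=\delta$, and $\operatorname{Var}(u)=R$ is a correlation matrix.
- **B2.** We have $k\ge m$. The distribution $F$ of $x$ is known, and its support is bounded and contains a nonempty open set.

The parameter is $\theta=(\beta_0,\beta,\sigma^2,\delta,c,A,R)$. Put $\psi(\cdot)=\ln\Phi_m(\cdot\,;R)$, where $\Phi_m$ is the normal distribution function. The usual formula for the truncated normal moment-generating function gives

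$$
K_\theta(r,x):=\ln\mathbb E_\theta[Ze^{rv}\mid x]=r(\beta_0+\beta'x)+\frac{r^2\sigma^2}{2}+\psi(c+Ax+r\delta). \tag{1}
$$

For $\xi=(c,R,d)$ with $d\in\mathbb R^m$, define

$$
g_\xi(t)=\ln\Phi_m(c+td;R),\qquad \kappa_p(\xi)=g_\xi^{(p)}(0).
$$

The function $\kappa_p$ is analytic in $(c,R)$ and is a homogeneous polynomial of degree $p$ in $d$. For $p\ge3$, $\kappa_p(c,R,\delta)$ is the $p$-th cumulant of $v$ given $Z=1$ and $x=0$.

### 2.2 Parameter classes

Fix a centre $\theta^*$ with

$$
\delta^*=0,\qquad A^*=0,\qquad c^*=c_0\mathbf 1,\qquad R^*=(1-\rho_0)I+\rho_0\mathbf 1\mathbf 1' ,
$$

where $R^*$ is positive definite. Fix also:

- a compact set $\mathcal K$ of parameters satisfying B1, with $\theta^*$ in its interior;
- a closed cone $\mathcal C\subseteq\mathbb R^m$ that has nonempty interior and is invariant under permutations of coordinates, for example $\mathcal C=\mathbb R^m$;
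- a radius $\tau>0$, which may be large.

Let $s_m(A)$ be the $m$-th largest singular value of $A$, and put

$$
\Theta(s)=\{\theta\in\mathcal K:\ \delta\in\mathcal C,\ \|(c,R)-(c^*,R^*)\|\le\tau,\ s_m(A)\ge s\}.
$$

For $s>0$, every element of $\Theta(s)$ satisfies the identification conditions A1–A4 of Morozov (2026). The number $s$ measures the strength of his rank condition A4.

Define

$$
D=D_m=\lceil m^2/2\rceil+m+1,\qquad \omega(\eta,s)=\min\{\eta/s^2,\ (\eta/s)^{1/2},\ \eta^{1/D}\}.
$$

Constants denoted by $C$ may change from line to line. They may depend on $m$, $k$, $F$ and the objects fixed above, but never on $n$ or $s$.

### 2.3 Lower bounds for the outcome parameters

**Theorem 1.** *Under B1–B2, there are $C<\infty$ and $s_0\in(0,1]$ such that, for all $n\ge1$ and $0<s\le s_0$,*

$$
\inf_{\widehat\beta_0}\ \sup_{\theta\in\Theta(s)}\mathbb E_\theta|\widehat\beta_0-\beta_0|\ \ge\ C^{-1}\,\omega(n^{-1/2},s).
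$$

The bound has three regimes:

$$
\omega(n^{-1/2},s)=
\begin{cases}
(s^2\sqrt n)^{-1}, & s\ge n^{-1/6},\\
(s\sqrt n)^{-1/2}, & n^{-1/2+1/D}\le s\le n^{-1/6},\\
n^{-1/(2D)}, & s\le n^{-1/2+1/D}.
\end{cases}
$$

The middle regime appears only for $m\ge2$. The last regime begins while $s\sqrt n$ still diverges, so the rank condition can be statistically visible and yet not improve the rate.

The slopes are affected in a similar way.

**Theorem 2.** *Assume B1–B2, $m\ge2$, $R^*=I$ and $\mathcal C=\mathbb R^m$. Put $q=\lfloor m/2\rfloor$ and $L_m=(q^2+3q+4)/2$. Then, for all $n\ge1$,*

$$
\inf_{\widehat\beta_1}\ \sup_{s>0}\ \sup_{\theta\in\Theta(s)}\mathbb E_\theta|\widehat\beta_1-\beta_1|\ \ge\ C^{-1}n^{-1/L_m}.
$$

Each proof compares two parameters with the same $(c,A,R)$ and allows $v$ itself to be observed when $Z=1$. Both theorems therefore remain true if the selection equations are revealed to the researcher. They also hold for the linear model $y=v$, and for any outcome drawn from a fixed conditional distribution given $v$. Formal proofs are given in Appendices A–C.

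## 3 Estimation at the optimal rate

### 3.1 Minimum distance estimator

Write $o=(z,Zy)$ for the discrete part of an observation. For an integer $J$, let $M^J(\theta)$ be the vector of moments

$$
\mathbb E_\theta\big[x^\alpha\,\mathbb I\{o=\bar o\}\big],
$$

where $|\alpha|\le J$ and $\bar o$ ranges over the values with $Zy\le J$. Let $\widehat M^J$ be its sample analogue. The estimator $\widehat\theta$ is a measurable minimizer of $\|\widehat M^J-M^J(\theta)\|$ over the compact set $\Theta(0)$. It does not depend on $s$.

### 3.2 Upper bound

**Theorem 3.** *Assume B1–B2 and $R^*=I$. For every $c_0$ outside a discrete subset of $\mathbb R$ there is a nonzero homogeneous polynomial $\Pi$ on $\mathbb R^m$ with the following property. Suppose that $\Pi$ has no zero on $\mathcal C\setminus\{0\}$ and that $\tau$ is small enough. Then there are $J$ and $C$ such that, for all $n\ge1$ and $0<s\le s_0$,*

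$$
\sup_{\theta\in\Theta(s)}\mathbb E_\theta|\widehat\beta_0-\beta_0|\le C\,\omega(n^{-1/2},s).
$$

*Hence $\omega(n^{-1/2},s)$ is the exact order of the minimax risk on this class.*

The condition on $\mathcal C$ can be met while excluding an arbitrarily small fraction of directions. It suffices to remove from the unit sphere a thin, permutation-invariant open neighbourhood of the zeros of $\Pi$. The proof is given in Appendix D.

### 3.3 Independent errors and exclusion restrictions

The next result locates the source of the quadratic exponent.

**Theorem 4.** *Theorems 1 and 3 hold, under their other assumptions, in each of the following submodels. Interiors are taken relative to the submodel.*

*(a) The selection errors are known to be independent, $R=I$. Then $D$ is replaced by $2m+1$.*

*(b) The first $m$ regressors are excluded from the outcome equation, and $s$ bounds from below the smallest singular value of the corresponding $m\times m$ block of $A$. Then $\omega(\eta,s)$ is replaced by $\min\{\eta/s,\ \eta^{1/D}\}$.*

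Independence thus makes the exponent linear in $m$. Exclusion restrictions improve the dependence on $s$, but they leave the worst-case rate unchanged.

## 4 Example with two selection equations

Let $m=2$ and $R=I$, and write $\zeta_p=(\ln\Phi)^{(p)}$. Then

$$
\kappa_p=\zeta_p(c_1)d_1^p+\zeta_p(c_2)d_2^p .
$$

If $c_1=c_2$, exchanging $d_1$ and $d_2$ changes no cumulant. Now move $c_1$ and $c_2$ slightly apart, and adjust the two coordinates of one of the exchanged vectors. This gives three free parameters. Appendix B shows that they control $\kappa_1,\kappa_3,\kappa_4$ separately, at generic points, provided that the polynomial

$$
\det\begin{pmatrix}
1&1&d_2-d_1\\
3d_1^2&3d_2^2&d_2^3-d_1^3\\
4d_1^3&4d_2^3&d_2^4-d_1^4
\end{pmatrix}
$$

is not identically zero. At $d_1=0$ it equals $-d_2^6$.

We can therefore find $d$ and $\widetilde d$ with equal $\kappa_3$ and $\kappa_4$ but different $\kappa_1$. Take $\delta=hd$ and $\widetilde\delta=h\widetilde d$, and offset the first two cumulants by changing $\beta_0$ and $\sigma^2$. The intercepts then differ by order $h$, while at $A=0$ the distributions differ by $O(h^5)$. This gives the rate $n^{-1/10}$.

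The table reports the rates when $s$ may be arbitrarily small. The intercept rates are exact on the classes of Theorems 3 and 4. The slope rates are lower bounds.

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Intercept, correlated errors | $n^{-1/10}$ | $n^{-1/18}$ | $n^{-1/26}$ | $n^{-1/38}$ | $n^{-1/122}$ |
| Intercept, independent errors | $n^{-1/10}$ | $n^{-1/14}$ | $n^{-1/18}$ | $n^{-1/22}$ | $n^{-1/42}$ |
| Slope, correlated errors | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/7}$ | $n^{-1/7}$ | $n^{-1/22}$ |

## 5 Conclusion

This paper shows how far consistency under multivariate sample selection can be strengthened. Under the rank condition alone, no procedure estimates the intercept uniformly faster than $n^{-1/(2D_m)}$. This applies to nonlinear least squares, PPML and full maximum likelihood alike. It does not conflict with root-$n$ asymptotics at a fixed parameter of full rank.

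The results have limits. The matching upper bound requires weak correlations, nearly equal selection intercepts and a generic direction of $\delta$. On larger classes the minimax rate may be slower still. We have no matching upper bound for the slopes. Finally, the constants and the integer $J$ are not explicit, and we make no claim about computation.

## References

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *Proceedings of FOCS 2010*.

Dolgikh, S. and Potanin, B. (2026). Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions. arXiv:2612.27537.

Greene, W. (1994). Accounting for excess zeros and sample selection in Poisson and negative binomial regression models. Working paper, New York University.

Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. *Bernoulli*, 20.

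Heckman, J. (1979). Sample selection bias as a specification error. *Econometrica*, 47.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46.

Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

Karlin, S. and Studden, W. (1966). *Tchebycheff Systems*. Interscience.

Lee, L.-F. and Chesher, A. (1986). Specification testing when score test statistics are identically zero. *Journal of Econometrics*, 31.

Morozov, K. O. (2026). Poisson regression under multivariate sample selection. arXiv:2609.21056.

Plackett, R. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41.

Rotnitzky, A., Cox, D., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli*, 6.

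Ruiz, J. (1993). *The Basic Theory of Power Series*. Vieweg.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

Terza, J. (1998). Estimating count data models with endogenous switching: sample selection and endogenous treatment effects. *Journal of Econometrics*, 84.

Wang, K., Arellano-Valle, R., Azzalini, A. and Genton, M. (2023). On the non-identifiability of unified skew-normal distributions. arXiv:2304.10445.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.

## Appendix A. From the moment-generating function to Hellinger distance

Let $f_\theta(v\mid x)$ be the density of $v$ on the event $Z=1$, so that $\int e^{rv}f_\theta\,dv=e^{K_\theta(r,x)}$. If $\theta$ and $\widetilde\theta$ share $(c,A,R)$, the squared Hellinger distance between the laws of $(x,z,Zv)$ is

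$$
H^2(\theta,\widetilde\theta)=\iint\big(\sqrt{f_\theta}-\sqrt{f_{\widetilde\theta}}\big)^2\,dv\,dF(x).
$$

If $\sqrt n\,H\le1/2$, the two sample laws are within $1/2$ in total variation. Le Cam's two-point argument then gives, for any real functional $b$ and any estimator $\widehat b$,

$$
\max_{\vartheta\in\{\theta,\widetilde\theta\}}\mathbb E_\vartheta|\widehat b-b(\vartheta)|\ge\tfrac14|b(\theta)-b(\widetilde\theta)|. \tag{2}
$$

The count data can be simulated from $(x,z,Zv)$, so (2) applies to them as well.

**Lemma 1.** *Let $\theta(h,s)$ and $\widetilde\theta(h,s)$ be polynomial families that share $(c,A,R)$ and lie in $\mathcal K$ on a closed rectangle centred at the origin. Let $\mu_1,\dots,\mu_l$ be monomials in $(h,s)$, one of which is a power of $h$. Suppose that, for every $(r,x)$, the Taylor series of $K_\theta-K_{\widetilde\theta}$ at $(h,s)=(0,0)$ lies in the ideal generated by the $\mu_i$. Then $H(\theta,\widetilde\theta)\le C\sum_i|\mu_i(h,s)|$ on the rectangle.*

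*Proof.* We first bound the derivatives of $\sqrt{f_\theta}$, uniformly over $\theta\in\mathcal K$ and $x$ in the support. We have $f_\theta=\int_{[0,\infty)^m}\varphi_\theta(v,t)\,dt$, where $\varphi_\theta$ is the normal density of $(v,c+Ax+u)$ given $x$. Every $\theta$-derivative of $\varphi_\theta$ has the form $Q\varphi_\theta$, with $Q$ a polynomial in $(v,t)$ with bounded coefficients. For $0<\gamma<1$, Hölder's inequality gives

$$
|\partial^\alpha f_\theta|\le f_\theta^{1-\gamma}\Big(\int|Q|^{1/\gamma}\varphi_\theta\,dt\Big)^{\gamma}\le Cf_\theta^{1-\gamma}.
$$

A derivative of order $N\ge1$ of $\sqrt{f_\theta}$ is a linear combination of terms $f_\theta^{1/2-j}\prod_{i=1}^j\partial^{\alpha_i}f_\theta$ with $j\le N$. Taking $\gamma=1/(4N)$, we obtain

$$
|\partial^\alpha\sqrt{f_\theta}|\le Cf_\theta^{1/4}\le Ce^{-v^2/C}. \tag{3}
$$

The Taylor series of $e^{K_\theta}-e^{K_{\widetilde\theta}}$ lies in the ideal. Hence, for a monomial outside the ideal, the corresponding Taylor coefficient of $f_\theta-f_{\widetilde\theta}$ has zero two-sided Laplace transform in $v$, and so it vanishes. It follows that the Taylor series of

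$$
G=\sqrt{f_\theta}-\sqrt{f_{\widetilde\theta}}=\frac{f_\theta-f_{\widetilde\theta}}{\sqrt{f_\theta}+\sqrt{f_{\widetilde\theta}}}
$$

lies in the ideal for every $(v,x)$.

Let $h^N$ be one of the $\mu_i$, and expand $G=\sum_{i<N}h^iG_i(s)+O(h^N)$. If no monomial $h^is^j$ lies in the ideal, then $G_i\equiv0$ by analyticity. Otherwise $G_i(s)=O(s^j)$ for the least such $j$. By (3), all remainders are uniform with the envelope $Ce^{-v^2/C}$. Squaring and integrating completes the proof. ∎

## Appendix B. Independent variation of the cumulants

Let $W$ be the space of perturbations $w$ of $\xi=(c,R,d)$. Its coordinates are $w_j$ for $c_j$, $w_{ij}$ for $R_{ij}$ with $i<j$, and $b_j$ for $d_j$. Thus $\dim W=\binom m2+2m$.

A permutation $\pi$ acts on $c$, $R$ and $d$ by relabelling the equations, and

$$
\kappa_p(\pi c,\pi R,\pi d)=\kappa_p(c,R,d). \tag{4}
$$

Let $V_\pi\subset W$ be defined by the following constraints for each cycle of $\pi$, of length $\ell$ say:

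- the $w_j$ sum to zero over the cycle;
- for each integer $1\le a\le \ell/2$, the $w_{ij}$ sum to zero over the pairs in the cycle at cyclic distance $a$.

Each constraint is a sum over an orbit of $\pi$. Hence $V_\pi$ contains every perturbation of the form $(\dot c-\pi\dot c,\ \dot R-\pi\dot R,\ \dot d)$. If $\pi$ is an $m$-cycle, all orbits appear, and $V_\pi$ consists exactly of these perturbations.

A cycle of length $\ell$ gives $1+\lfloor \ell/2\rfloor\ge(\ell+1)/2$ constraints, so there are at least $1+\lfloor m/2\rfloor$ in total. Therefore

$$
\dim V_\pi\le\binom m2+2m-1-\lfloor m/2\rfloor=D-2, \tag{5}
$$

with equality for an $m$-cycle.

For independent errors we use the space $V^{\rm ind}=\{w:\ w_{ij}=0\text{ for all }i<j,\ \sum_jw_j=0\}$, of dimension $2m-1$.

**Lemma 2.** *Let $V$ be $W$, $V_\pi$ or $V^{\rm ind}$, and let $P$ be any set of $\dim V$ positive integers. Put*

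$$
e_w(t)=\sum_j(w_j+b_jt)e^{d_jt}+\sum_{i<j}w_{ij}e^{(d_i+d_j)t}.
$$

*The determinant of the map $V\to\mathbb R^P$, $w\mapsto(e_w^{(p)}(0))_{p\in P}$, is a nonzero polynomial in $d$.*

*Proof.* **Step 1: a basis.** Assign the coordinates $w_j$, $b_j$ and $w_{ij}$ $(i<j)$ to level $j$. Their functions are $e^{d_jt}$ multiplied by $1$, $t$ and $e^{d_it}$, respectively.

For $V_\pi$, relabel so that every cycle has the form $(l+1,\dots,l+\ell)$. Each constraint then has exactly one coordinate on its lowest level, namely $w_{l+1}$ or $w_{l+1,\,l+1+a}$. Call this coordinate its pivot. The constraints involve disjoint sets of coordinates, and each level contains at most one pivot. For $V^{\rm ind}$, discard the $w_{ij}$ and take $w_1$ as the only pivot. For $W$ there are no pivots.

Solving the constraints for the pivots gives a basis of $V$ indexed by the remaining coordinates. The basis functions of level $j$ have the form

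$$
e^{d_jt}\gamma(t)-\widetilde\gamma(t).
$$

Here $\widetilde\gamma$ is zero or the function of a pivot on a lower level, so it does not involve $d_j$. The function $\gamma$ runs through a sublist $\Gamma_j$ of $1,t,e^{d_1t},\dots,e^{d_{j-1}t}$. Put $N_j=|\Gamma_j|$ and $\nu_j=N_1+\dots+N_j$.

**Step 2: two facts for $j\ge2$.** First,

$$
\nu_{j-1}\ge N_j-1. \tag{6}
$$

For $V^{\rm ind}$ this holds because $N_j=2$. In the other cases $i\le N_i\le i+1$ for all $i$, which gives (6) for $j\ge3$. For $j=2$, the pair $(N_1,N_2)$ is $(1,2)$ for $V_\pi$ and $(2,3)$ for $W$.

Second, the Wronskian of $\Gamma_j$ at $t=0$ is nonzero when the $d_i$ are distinct and positive. Indeed, a linear relation among its rows is a polynomial $Q$ of degree less than $N_j$ such that $Q(d/dt)\gamma$ vanishes at zero for all $\gamma\in\Gamma_j$.

- If $\Gamma_j$ contains $1$ and $t$, then $Q$ has $N_j$ zeros counted with multiplicity, so $Q=0$.
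- Otherwise $\Gamma_j=\{t,e^{d_1t},\dots,e^{d_{j-1}t}\}$. Then $Q$ is a constant multiple of $\prod_{i<j}(X-d_i)$ and $Q'(0)=0$. Since $\sum_{i<j}1/d_i>0$, again $Q=0$.

**Step 3: a degree bound.** Let $\gamma_1,\dots,\gamma_N$ be functions that do not involve $d_j$, and let $q_1,\dots,q_N$ be distinct orders. By the Leibniz and Cauchy–Binet formulas,

$$
\det\big[(e^{d_jt}\gamma_l)^{(q_i)}(0)\big]_{i,l}
$$

has degree at most $\sum_iq_i-\binom N2$ in $d_j$. The coefficient of this power is $\det\big[\binom{q_i}{l-1}\big]_{i,l}$ times the Wronskian of the $\gamma_l$ at zero. The first factor is a nonzero multiple of a Vandermonde determinant.

**Step 4: induction on the level.** We claim that the basis functions of levels $1,\dots,j$ have a nonzero determinant for any orders $p_1>\dots>p_{\nu_j}\ge1$. For $j=1$ the determinant is $p_1d_1^{p_1-1}$ or $\pm(p_1-p_2)d_1^{p_1+p_2-1}$.

For $j\ge2$, expand the columns of level $j$ by multilinearity. Consider a term in which $N\le N_j$ of them contribute $e^{d_jt}\gamma$. By Laplace expansion and Step 3, its degree in $d_j$ is at most

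$$
p_1+\dots+p_N-\binom N2 .
$$

This bound is strictly increasing in $N$, because (6) gives $p_N\ge\nu_{j-1}+1\ge N_j>N-1$. The highest possible power of $d_j$ therefore arises only from $N=N_j$ and the rows $p_1,\dots,p_{N_j}$.

Up to a nonzero constant, its coefficient is the Wronskian of $\Gamma_j$ times the determinant for the levels below $j$ on the remaining rows. Both are nonzero polynomials in $d_1,\dots,d_{j-1}$. ∎

**Lemma 3.** *Let $V$ and $P$ be as in Lemma 2. Let $\mathcal D(c_0,\rho_0,d)$ be the determinant of $w\mapsto(\partial_w\kappa_p)_{p\in P}$ on $V$, evaluated at the point $(c_0\mathbf 1,\,(1-\rho_0)I+\rho_0\mathbf 1\mathbf 1',\,d)$. For $c_0$ outside a discrete set, $\mathcal D(c_0,0,\cdot)$ is a nonzero homogeneous polynomial. Moreover, $\mathcal D\ne0$ on a dense set of admissible triples $(c_0,\rho_0,d)$.*

*Proof.* Put $\lambda=\phi/\Phi$. Plackett's (1954) identity states that $\partial\Phi_m/\partial R_{ij}=\partial^2\Phi_m/\partial c_i\partial c_j$. At $\rho_0=0$ it gives

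$$
\partial_wg_\xi(t)=\sum_j(w_j+b_jt)\lambda(c_0+td_j)+\sum_{i<j}w_{ij}\lambda(c_0+td_i)\lambda(c_0+td_j).
$$

As $c_0\to+\infty$,

$$
\frac{\lambda(c_0-t/c_0)}{\lambda(c_0)}=e^{\,t-t^2/(2c_0^2)}\frac{\Phi(c_0)}{\Phi(c_0-t/c_0)}\longrightarrow e^t,
$$

locally uniformly in complex $t$, and hence with all derivatives.

Replace $t$ by $-t/c_0$. Multiply the $w_j$ by $1/\lambda(c_0)$, the $b_j$ by $-c_0/\lambda(c_0)$, and the $w_{ij}$ by $1/\lambda(c_0)^2$. These operations preserve $V$ and multiply the determinant by a nonzero number. The resulting function converges to $e_w(t)$. By Lemma 2, there is a $d$ with $\mathcal D(c_0,0,d)\ne0$ for all large $c_0$.

The function $\mathcal D$ is analytic on a connected domain, so both nonvanishing statements follow. In the basis of Lemma 2, the entry in row $p$ is homogeneous in $d$, of degree $p-1$ in the columns $b_j$ and of degree $p$ in the others. Hence $\mathcal D$ is homogeneous in $d$. ∎

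## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 1

Let $\pi$ be an $m$-cycle, and let $P=\{1\}\cup\{p:3\le p<D\}$. By (5), $|P|=\dim V_\pi$. By Lemma 3 there is a point $\xi^0=(c^0,R^0,d^0)$ at which $\mathcal D\ne0$, with $(c^0,R^0)$ exchangeable and arbitrarily close to $(c^*,R^*)$, and with $d^0$ in the interior of $\mathcal C$. Define

$$
\Psi(c,R,d)=\big(\kappa_p(c,R,d)-\kappa_p(\pi c,\pi R,d^0)\big)_{p\in P}.
$$

Then $\Psi(\xi^0)=0$. The derivative of $\Psi$ at $\xi^0$ in the direction $(\dot c,\dot R,\dot d)$ is $(\partial_w\kappa_p)_{p\in P}$, where $w=(\dot c-\pi\dot c,\dot R-\pi\dot R,\dot d)$. These $w$ fill $V_\pi$, so the derivative is onto.

Hence there is a point $(c,R,d)$, arbitrarily close to $\xi^0$, at which only the first coordinate of $\Psi$ is nonzero. Put $\widetilde d=\pi^{-1}d^0$. Both $d$ and $\widetilde d$ lie in $\mathcal C$, and (4) gives

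$$
\kappa_1(c,R,d)\ne\kappa_1(c,R,\widetilde d),\qquad \kappa_p(c,R,d)=\kappa_p(c,R,\widetilde d)\quad(3\le p<D). \tag{7}
$$

Fix this $(c,R)$. Define $\theta(h,s)$ by $A=s[I_m,0]$, $\delta=hd$ and

$$
\beta_0=\beta_0^*-h\,\kappa_1(c,R,d),\qquad
\beta=\beta^*-hA'\nabla^2\psi(c)d,\qquad
\sigma^2=\sigma^{*2}-h^2\kappa_2(c,R,d).
$$

Define $\widetilde\theta(h,s)$ in the same way from $\widetilde d$. Both families lie in $\mathcal K$ on a small rectangle, and they belong to $\Theta(s)$ when $h,s>0$.

Now expand (1) in $(h,s)$.

- The coefficients of the powers $s^j$, $j\ge0$, are the same for both families.
- The coefficients of $h$, $hs$ and $h^2$ vanish by construction.
- For $3\le p<D$, the coefficient of $h^p$ is $r^p\kappa_p/p!$, which is the same for both families by (7).

Every other monomial is divisible by $hs^2$, $h^2s$ or $h^D$. Lemma 1 gives

$$
H(\theta,\widetilde\theta)\le C(hs^2+h^2s+h^D).
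$$

Take $h=h_0\,\omega(n^{-1/2},s)$ with a small constant $h_0>0$. Then $\sqrt n\,H\le3Ch_0\le1/2$. By (7), the two intercepts differ by a fixed nonzero multiple of $h$. Inequality (2) completes the proof. ∎

### C.2 Proof of Theorem 2

Write $L=L_m$. Apply Lemma 3 to a system of $q$ equations, with $V=W$ and $P=\{2,\dots,L-1\}$. This is allowed because $\binom q2+2q=L-2$.

By the inverse function theorem there are points $\xi^\pm=(c^\pm,R^\pm,d^\pm)$, with $(c^\pm,R^\pm)$ arbitrarily close to $(c_0\mathbf 1,I_q)$, such that

$$
G(t):=g_{\xi^+}(t)-g_{\xi^-}(t)=G_0+G_1t+\tfrac12G_2t^2+O(t^L),\qquad G_2\ne0 .
$$

Form a selection system from two independent blocks, $(c^+,R^+)$ and $(c^-,R^-)$. If $m$ is odd, add an independent equation with intercept $c_0$ and with zero entries in $A$ and $\delta$. On the two blocks, let the first column of $A$ be $h(d^+,d^-)$, and let the other columns be zero.

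Define $\theta^+$ and $\theta^-$ by

$$
\delta=\pm h(d^+,-d^-),\qquad \beta_0=\beta_0^*\mp G_1h,\qquad \beta_1=\beta_1^*\mp G_2h^2,
$$

with the remaining parameters as in $\theta^*$. By (1),

$$
K_{\theta^+}-K_{\theta^-}=G(h(x_1+r))-G(h(x_1-r))-2G_1hr-2G_2h^2x_1r=O(h^L).
$$

Lemma 1 gives $H\le Ch^L$. Take $h=h_0n^{-1/(2L)}$, with $h_0$ so small that $\sqrt n\,H\le1/4$.

Now replace $A$ in both parameters by the same matrix of rank $m$. By (3), this matrix can be taken so close to $A$ that $\sqrt n\,H\le1/2$. The slopes differ by $2|G_2|h_0^2n^{-1/L}$, and (2) completes the proof. ∎

## Appendix D. Proof of the upper bound

### D.1 Reduction to finitely many moments

Let $T(\theta)$ consist of $(c,A,R)$ and the partial derivatives of $K_\theta(r,x)$ at $(0,0)$ of order at most $D$.

**Lemma 4.** *There are $J$ and $C$ such that $\|T(\theta)-T(\widetilde\theta)\|\le C\|M^J(\theta)-M^J(\widetilde\theta)\|$ for all $\theta,\widetilde\theta\in\mathcal K$.*

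Noetherian reductions of this kind are familiar from Belkin and Sinha (2010). We use two standard facts about the ring $\mathcal O$ of germs of real-analytic functions at a point (see Ruiz, 1993). It is a Noetherian local ring. Consequently, by Krull's theorem, every ideal satisfies $\mathcal I=\bigcap_N(\mathcal I+\mathfrak m^N)$, where $\mathfrak m$ is the maximal ideal.

*Proof.* Let $U(\theta)$ collect the $x$-derivatives at $x=0$, of order at most $D$, of the probabilities $\mathbb P_\theta(z=\bar z\mid x)$ and of the moments $\int v^pf_\theta(v\mid x)\,dv$ with $0\le p\le D$.

On $\mathcal K$, the vector $T$ is a Lipschitz function of $U$. Indeed, $U$ determines $\Phi(c_j)$, $\phi(c_j)a_j$ and $\Phi_2(c_i,c_j;R_{ij})$ linearly, and the last of these has a positive derivative in $R_{ij}$. The derivatives of $K_\theta$ are polynomials in $U$ and $1/\Phi_m(c;R)$, apart from $K_\theta(0,0)=\ln\Phi_m(c;R)$. It therefore suffices to prove the lemma with $U$ in place of $T$.

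Fix a point of $\mathcal K\times\mathcal K$ and let $\mathcal O$ be the ring of germs there. Write $\Delta$ for the difference between the values at $\theta$ and $\widetilde\theta$. All the probabilities and moments involved are integrals of normal densities and are analytic in $(\theta,x)$. Let $\mathcal I$ be the ideal generated by the components of $\Delta M^J$ for all $J$.

Let $\Lambda$ be a linear functional on $\mathcal O$ that vanishes on $\mathcal I+\mathfrak m^N$. It is a finite linear combination of partial derivatives at the chosen point, so it commutes with our integrals.

For each $\bar o$, the analytic function $x\mapsto\Lambda(\Delta\mathbb P(o=\bar o\mid x))$ is orthogonal to all polynomials in $L^2(F)$. Since the support is bounded, the function vanishes on the support. Since the support contains an open set, it vanishes on $\mathbb R^k$.

Now fix $x$ and put $S(v)=\Lambda(\Delta f(v\mid x))$. This function is continuous and integrable. By the preceding paragraph,

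$$
\int e^{-e^v}e^{jv}S(v)\,dv=0,\qquad j=0,1,2,\dots
$$

Thus all derivatives of $t\mapsto\int e^{-te^v}S(v)\,dv$ vanish at $t=1$. This function is analytic for $t>0$, so it is identically zero. Uniqueness of the Laplace transform gives $S=0$.

It follows that $\Lambda$ annihilates every component of $\Delta U$. Since $\mathcal O/\mathfrak m^N$ is finite dimensional, these components lie in $\mathcal I+\mathfrak m^N$. This holds for every $N$, so they lie in $\mathcal I$. Hence $\|\Delta U\|\le C\|\Delta M^J\|$ near the chosen point, for some $J$ and $C$. Compactness completes the proof. ∎

### D.2 Two inequalities for the cumulants

Recall that $\zeta_p=(\ln\Phi)^{(p)}$. For each permutation $\pi$, apply Lemma 3 with $V=V_\pi$ and $P=\{3,\dots,\dim V_\pi+2\}$. By (5), these orders do not exceed $D$.

Choose $c_0$ outside the resulting discrete sets, and such that $\zeta_p(c_0)\ne0$ for $2\le p\le m+2$. The last condition also excludes only a discrete set, because $\ln\Phi$ is analytic and is not a polynomial.

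Let $\Pi(d)$ be the product of the determinants $\mathcal D(c_0,0,d)$ over all $\pi$, and of the sums $\sum_{j\in B}d_j^3$ over all nonempty $B\subseteq\{1,\dots,m\}$.

Below we suppress $(c,R)$ in $\kappa_p$. We write $\psi'''[\cdot]$ and $\psi'''[\cdot,\cdot]$ for the matrix and the vector obtained by contracting the third derivative of $\psi$ at $c$.

**Lemma 5.** *Suppose that $\Pi$ has no zero on $\mathcal C\setminus\{0\}$. There are $\tau>0$ and $C$ such that, whenever $\|(c,R)-(c_0\mathbf 1,I)\|\le\tau$, $d,\widetilde d\in\mathcal C$ and $\max(\|d\|,\|\widetilde d\|)=1$,*

$$
|\kappa_1(d)-\kappa_1(\widetilde d)|\le C\max_{3\le p\le D}|\kappa_p(d)-\kappa_p(\widetilde d)|, \tag{8}
$$

$$
\|d-\widetilde d\|\le C\big(\|\psi'''[d,d]-\psi'''[\widetilde d,\widetilde d]\|+|\kappa_3(d)-\kappa_3(\widetilde d)|\big). \tag{9}
$$

*Proof.* By compactness, it suffices to prove each inequality near each point $(c_0\mathbf 1,I,d^0,\widetilde d^0)$, where $d^0,\widetilde d^0\in\mathcal C$ and the larger of their norms is one. This is immediate if the right side is nonzero at that point. Suppose that it is zero.

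*Inequality (8).* At $(c_0\mathbf 1,I)$ we have $\kappa_p(d)=\zeta_p(c_0)\sum_jd_j^p$. Since $m+2\le D$, the vectors $d^0$ and $\widetilde d^0$ have equal power sums of orders $3,\dots,m+2$. A classical sign-change argument (Karlin and Studden, 1966) shows that they agree up to order. To see this, put

$$
N(t)=\#\{j:d_j^0>t\}-\#\{j:\widetilde d_j^0>t\}.
$$

This integer-valued step function has bounded support and total variation at most $2m$. It therefore has at most $m-1$ sign changes. Choose a nonzero polynomial $Q$ of degree at most $m-1$ with $QN\ge0$. Since $\int t^{p-1}N(t)\,dt$ is $1/p$ times the difference of the power sums of order $p$, we have $\int t^2Q(t)N(t)\,dt=0$. Thus $N=0$.

So $\pi\widetilde d^0=d^0$ for some $\pi$. In particular $d^0\ne0$, and hence $\Pi(d^0)\ne0$. By (4),

$$
\kappa_p(c,R,d)-\kappa_p(c,R,\widetilde d)=\kappa_p(c,R,d)-\kappa_p(\pi c,\pi R,\pi\widetilde d).
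$$

Both arguments on the right are close to $(c_0\mathbf 1,I,d^0)$, and their difference $w$ belongs to $V_\pi$. At that point, the derivative of $(\kappa_3,\dots,\kappa_D)$ is injective on $V_\pi$. By continuity of the derivative, the maximum in (8) is at least $\|w\|/C$ in a neighbourhood. The left side of (8) is at most $C\|w\|$.

*Inequality (9).* At $(c_0\mathbf 1,I)$ we have $\psi'''[d,d]=\zeta_3(c_0)(d_j^2)_{j\le m}$. Hence $\widetilde d_j^0=\pm d_j^0$ for every $j$. In particular $d^0\ne0$, so $\Pi(d^0)\ne0$ and no coordinate of $d^0$ vanishes.

Equality of $\kappa_3$ gives $\sum_{j\in B}(d_j^0)^3=0$, where $B$ is the set of coordinates with opposite signs. Therefore $B$ is empty and $\widetilde d^0=d^0$. The derivative of $d\mapsto\psi'''[d,d]$ at this point is $2\zeta_3(c_0)\operatorname{diag}(d^0)$, which is invertible. This gives (9) in a neighbourhood. ∎

### D.3 Proof of Theorem 3

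Let $\theta\in\Theta(s)$ and $\widetilde\theta\in\Theta(0)$, and put $\eta=\|T(\theta)-T(\widetilde\theta)\|$. Note that $\eta$ is bounded and $s\le1$. We show that

$$
|\beta_0-\widetilde\beta_0|\le C\omega(\eta,s). \tag{10}
$$

The right side of (1) is smooth in all parameters whenever $R$ is positive definite. We may therefore replace $(\widetilde c,\widetilde A,\widetilde R)$ by $(c,A,R)$ in its derivatives, at a cost of $C\eta$. The derivatives $\partial_r$, $\partial_r^p$, $\partial_r\nabla_x^2$ and $\partial_r^2\nabla_x$ then give

$$
|\beta_0-\widetilde\beta_0|\le C\eta+|\kappa_1(\delta)-\kappa_1(\widetilde\delta)|, \tag{11}
$$

$$
|\kappa_p(\delta)-\kappa_p(\widetilde\delta)|\le C\eta\qquad(3\le p\le D), \tag{12}
$$

$$
\|A'\psi'''[\delta-\widetilde\delta]A\|\le C\eta, \tag{13}
$$

$$
\|A'(\psi'''[\delta,\delta]-\psi'''[\widetilde\delta,\widetilde\delta])\|\le C\eta. \tag{14}
$$

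Put $h=\max(\|\delta\|,\|\widetilde\delta\|)$, which is bounded. If $h=0$, then (10) follows from (11). Otherwise we obtain the three terms of $\omega$ as follows.

*First term.* At $(c_0\mathbf 1,I)$ we have $\psi'''[b]=\zeta_3(c_0)\operatorname{diag}(b)$. Hence $\|\psi'''[b]\|\ge\|b\|/C$ when $\tau$ is small. Since $s_m(A)\ge s$, inequality (13) gives

$$
\|\delta-\widetilde\delta\|\le C\eta/s^2 .
$$

*Second term.* Apply (9) to $\delta/h$ and $\widetilde\delta/h$. By (12), (14) and homogeneity,

$$
\|\delta-\widetilde\delta\|\le Ch\min\Big\{1,\ \frac{\eta}{sh^2}+\frac{\eta}{h^3}\Big\}\le C\big((\eta/s)^{1/2}+\eta^{1/3}\big).
$$

If $s^3\le\eta$, then $\eta^{1/3}\le(\eta/s)^{1/2}$. If $s^3>\eta$, then $\eta/s^2\le(\eta/s)^{1/2}$ and the first bound applies. In both cases $\|\delta-\widetilde\delta\|\le C(\eta/s)^{1/2}$.

*Third term.* Apply (8) to $\delta/h$ and $\widetilde\delta/h$. By (12) and homogeneity,

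$$
|\kappa_1(\delta)-\kappa_1(\widetilde\delta)|\le Ch\min\{1,\ \eta h^{-D}\}\le C\eta^{1/D}.
$$

Since $\kappa_1$ is linear in $\delta$ and $\eta\le C\omega(\eta,s)$, these three bounds and (11) prove (10).

Finally, take $J$ from Lemma 4 and put $\widetilde\theta=\widehat\theta$. By the definition of the estimator,

$$
\|M^J(\widehat\theta)-M^J(\theta)\|\le2\|\widehat M^J-M^J(\theta)\|.
$$

The moment functions are bounded, so Lemma 4 gives $\mathbb E_\theta\eta\le Cn^{-1/2}$. The function $\omega(\cdot,s)$ is increasing and concave and vanishes at zero. Jensen's inequality and (10) now give

$$
\mathbb E_\theta|\widehat\beta_0-\beta_0|\le C\omega(n^{-1/2},s).\qquad∎
$$

### D.4 Proof of Theorem 4

*(a)* Keep $R=I$ and use $V^{\rm ind}$ in place of every $V_\pi$. This space contains all perturbations $(\dot c-\pi\dot c,0,\dot d)$, and it consists exactly of them when $\pi$ is an $m$-cycle. Its dimension is $D-2$ for $D=2m+1$, and $m+2\le D$ still holds. The proofs in C.1 and D.1–D.3 now apply unchanged, using Lemma 3 at $\rho_0=0$.

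*(b)* For the lower bound, repeat C.1 with $\beta=\beta^*$ in both families. The coefficients of $hs$ may now differ, and Lemma 1 gives $H\le C(hs+h^D)$. Take $h=h_0\min\{(s\sqrt n)^{-1},\,n^{-1/(2D)}\}$ and apply (2).

For the upper bound, let $A_1$ be the block of $A$ for the excluded regressors. The derivative $\partial_r\nabla_x$ of (1) in these regressors gives

$$
\|A_1'\nabla^2\psi(c)(\delta-\widetilde\delta)\|\le C\eta .
$$

For small $\tau$, the matrix $\nabla^2\psi(c)$ is close to $\zeta_2(c_0)I$, which is invertible. Hence $\|\delta-\widetilde\delta\|\le C\eta/s$. The third bound in D.3 and the final step of that proof are unchanged. ∎
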